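# Finite size effects in excitatory rate networks without linearization: covariance bounds and the threshold of stochastic synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoli and Faugeras computed the correlation structure of a finite stochastic rate network to first order in the noise. They found that, in this approximation, correlations tend to 1 at a bifurcation. We study the exact nonlinear equations, for deterministic excitatory weights with constant row sums, a constant uniform input and parameters in a bounded range. Our constants do not depend on the number of neurons $N$ and do not degenerate as the noise intensity $\sigma$ tends to zero.

Up to and including the pitchfork bifurcation, we determine the order of the largest variance and of the largest discrepancy between two neurons, for every such connectivity matrix, at all times after a start at equilibrium. For vertex-transitive networks with independent noises we also bound every covariance from above and below by linear covariances with a self-consistent damping.

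With independent noises and doubly stochastic connectivity, the stationary state at the pitchfork is synchronized if and only if $\sigma K/\sqrt N\to0$. Here $K$ is a random walk time, equal to Kemeny's constant on undirected vertex-transitive graphs. On vertex-transitive graphs we obtain the exact leading correction to perfect correlation. If in addition the matrix is normal and has a spectral margin, we obtain the threshold beyond the pitchfork, for balanced input. Finally, with independent noises, a fixed unbalanced input excludes stationary synchronization, even at the saddle-node points where the linear theory predicts it.

## 1 Introduction

The correlations measured in a neural circuit depend on its wiring and on the nonlinear response of its neurons. The usual way to separate the two effects is to linearize around an equilibrium, so that the covariance becomes an explicit function of the connectivity matrix. However, correlations are strongest near a bifurcation. There the linear variance diverges, and the linearization cannot be trusted for long times.

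Fasoli and Faugeras [1] derived the first order covariance of a finite rate network. They deduced that propagation of chaos is governed by the number of incoming connections. They also obtained *stochastic synchronization*: if the Jacobian has a simple eigenvalue with non-negative real part and all the others are stable, the first order correlations tend to 1 as $t\to\infty$, for every $N$. The theory was developed further in [2, 3], again perturbatively. The link between bifurcations and strong correlations goes back to [4].

Rigorous results on the nonlinear equations mostly concern weak correlations: mean-field limits [5], sharp entropy bounds on general graphs [6], and Gaussian fluctuations [7]. They do not address the joint limit of long times and small noise at a bifurcation. Critical fluctuations with a quartic law are classical for reversible mean-field diffusions [8], and small noise estimates uniform in $N$ exist for reversible bistable chains [9]. Nonlinear corrections to neural correlations have been computed by methods of theoretical physics [10, 11]. For *linear* consensus dynamics, stationary disagreement is known to be described by hitting times and Kemeny's constant [12]. To our knowledge, no earlier result determines when the nonlinear network of [1], which is in general not reversible, synchronizes.

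In Section 2 we describe the model and define a time $T$ by a scalar self-consistency equation. In Section 3 we prove two-sided, non-perturbative versions of the covariance formula of [1], valid up to and including the pitchfork. In Section 4 we evaluate the quantities involved for several connectivity matrices. In Section 5 we show that an unbalanced input prevents stationary synchronization. In Section 6 we determine when correlations vanish and when they tend to 1. For example, for a vertex-transitive network with independent noises, started at equilibrium at the pitchfork, and with $\sigma$ bounded above,

$$1-\min_{i,j}\operatorname{Corr}(X_i(t),X_j(t))\asymp\min\Big\{1,\;K\Big(\frac1t+\frac{\sigma}{\sqrt N}\Big)\Big\}.$$

The linear theory sees only the term $K/t$. Unlike [1], we do not allow random, time-dependent or inhibitory weights.

Several ideas are borrowed. The equation for $T$ is an order-of-magnitude form of the Hartree gap equation of statistical physics. Writing covariances through killed random walks is in the tradition of [13, 14]; see [15] for a recent mass gap theorem for a reversible field that uses [14]. Restarting a dynamics to control its linearization is a device of stochastic quantization [16]. Gaussian isoperimetry was used for threshold phenomena in [17], and Section 6.2.3 uses the circle criterion of control theory. The main new step is Lemma 2, which shows that the nonlinearity damps perturbations at rate $1/T$ along every sequence of neurons, without reversibility.

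## 2 The model and its time scale

### 2.1 The equations

The network of [1] is

$$dV_i=\Big[-\frac{V_i}{\tau}+\Lambda\sum_jP_{ij}S(V_j)+\bar I\Big]dt+\sigma_1dB_i,\qquad S(V)=\frac{T_{MAX}}{1+e^{-\lambda(V-V_T)}}.$$

We assume that $\Lambda>0$ and that $P$ is an $N\times N$ stochastic matrix. In [1] its entries are $0$ or $1/M$, where $M$ is the number of incoming connections. The Brownian motions have a positive definite correlation matrix $Q$ with non-negative entries.

Put $X_i(t)=\frac\lambda2(V_i(\tau t)-V_T)$ and $\varphi=\tanh$. With scalar functions acting componentwise,

$$dX=[-X+\beta P\varphi(X)+h]\,dt+\sigma\,dB,\tag{2.1}$$

where

$$\beta=\tfrac14\tau\Lambda\lambda T_{MAX},\qquad h=\tfrac\lambda2\big(\tau\bar I+\tfrac12\tau\Lambda T_{MAX}-V_T\big),\qquad\sigma=\tfrac12\lambda\sigma_1\sqrt\tau.$$

We call the input *balanced* if $h=0$. The pitchfork is $\beta=1$, $h=0$. It is the point at which synchronization is simulated in [1].

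Let $b(x)=-x+\beta\varphi(x)+h$ and fix $L\ge4$. Except in Section 5, we assume $0<\sigma\le L$ and one of the following.

* **Case I:** $1/L\le\beta\le1$ and $|h|\le L$. Then $\mu$ denotes the unique zero of $b$.
* **Case II:** $1<\beta\le L$ and $h=0$. Then $\mu=0$.

We start from $X_i(0)=\mu$. The noise is non-degenerate and the drift is $-X$ plus a bounded Lipschitz term. So there is a unique invariant law, and $X(t)$ converges to it with all its moments. The value $t=\infty$ refers to this law, which does not depend on the initial condition.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $L$ unless a further dependence is indicated. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

We measure synchronization by

$$\Delta(t)=\frac{\max_{i,j}\operatorname{Var}(X_i(t)-X_j(t))}{2\max_i\operatorname{Var}X_i(t)}.$$

Thus $\Delta\to0$ exactly when all correlations and all ratios of variances tend uniformly to 1. We call $P$ *vertex-transitive* if the permutations preserving it act transitively on the neurons. Such a matrix is doubly stochastic. If also $Q=\mathrm{Id}$, then $\Delta=1-\min_{i,j}\operatorname{Corr}(X_i,X_j)$.

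### 2.2 The self-consistent time

Let $p_t=e^{t(P-\mathrm{Id})}$, with rows $p_t(i)$, and let $\pi$ be an invariant probability vector of $P$. With $|x|^2=\sum_{k,l}Q_{kl}x_kx_l$, define

$$G(t)=\max_i\int_0^t|p_s(i)|^2ds,\qquad H(t)=\max_i\int_0^t|p_s(i)-\pi|^2ds.$$

Both functions are non-decreasing. They are subadditive, because $p_{t+s}(i)$ is a convex combination of the rows of $p_s$. So is $\pi$, and therefore

$$t|\pi|^2\le G(t)\le2t|\pi|^2+2H(t).\tag{2.2}$$

The linear theory has the rate $\varepsilon_0=|1-\beta\varphi'(\mu)|$. We define $\varepsilon$ as the unique positive solution of

$$\varepsilon=\varepsilon_0+\sigma^2G(1/\varepsilon),\tag{2.3}$$

and put $T=1/\varepsilon$ and $v=\sigma^2G(T)$. From $\varphi'=1-\varphi^2$, $|\mu|\le1+L$ and $e^{-2s}\le|p_s(i)|^2\le1$ we obtain

$$c(|1-\beta|+\mu^2)\le\varepsilon_0\le|1-\beta|+\min(\mu^2,1),\qquad c\sigma^2\le v\le\varepsilon\le\varepsilon_0+\sigma\le C,\tag{2.4}$$

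$$|b(x)-b(y)|\le C(\varepsilon+x^2+y^2)|x-y|.\tag{2.5}$$

### 2.3 Properties of the solutions

Let $Z(t)=\sigma\int_0^te^{-(t-s)}dB(s)$. For $u\ge0$ define the *restarted* solution by

$$X^u(t)=\mu+Z(t)+\beta\int_u^te^{-(t-s)}P\big[\varphi(X^u(s))-\varphi(\mu)\big]ds,\qquad t\ge u.$$

It solves (2.1) and depends only on the restriction of $Z$ to $[u,t]$. Moreover $X^0=X$. The following estimates are proved in Appendix A.

**Lemma 1.** *In Cases I and II, for all $j$, $t>u\ge0$ and $q,R\ge1$:*

*(a) $|X_j(t)-X_j^u(t)|^2\le C\big((\beta-1)_++(t-u)^{-1}\big)$ almost surely;*

*(b) $\|X_j^u(t)-\mu\|_q\le C_{R,q}\sqrt v$ if $t-u\le RT$;*

*(c) $\|X_j(t)\|_q\le C_q\sqrt\varepsilon$.*

Given bounded gains $k_j(t)\ge0$, let $\Phi^k(t,s)$ be the fundamental matrix of $y'=-y+P\operatorname{diag}(k)y$. Iterating Duhamel's formula gives

$$\Phi^k_{ij}(t,s)=\mathbf E\Big[\mathbf 1_{\{j_n=j\}}\prod_{l=1}^nk_{j_l}(t_l)\Big].\tag{2.6}$$

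Under $\mathbf E$, the number $n$ is Poisson with mean $t-s$, and $j_0=i,j_1,\dots$ is an independent Markov chain with matrix $P$. Given these, $t_1>\dots>t_n$ are $n$ independent uniform points of $[s,t]$, put in order.

Write $\Phi$ for $\Phi^k$ with $k_j=\beta\varphi'(X_j)$. The Malliavin derivative of $X(t)$ is $D_sX(t)=\sigma\Phi(t,s)$. Let $B'$ be an independent copy of $B$, and $B^\rho=\rho B+\sqrt{1-\rho^2}B'$. For square integrable functionals with square integrable derivatives, the Gaussian covariance identity [18, Chapter 2] states that

$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\int D_sF_1(B)\,Q\,D_sF_2(B^\rho)^{\top}ds\,d\rho.$$

If $\Phi^\rho$ is built from $B^\rho$, the covariance matrix of the network is therefore

$$\operatorname{Cov}X(t)=\sigma^2\int_0^1\!\!\int_0^t\mathbb E\big[\Phi(t,s)\,Q\,\Phi^\rho(t,s)^\top\big]ds\,d\rho.\tag{2.7}$$

## 3 Correlation structure of the nonlinear network

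### 3.1 Bounds on every covariance

Define

$$\Psi(\alpha,t)=\int_0^te^{-2\alpha s}p_sQp_s^\top ds,\qquad\chi=\frac{G(T)}{\min_i\int_0^T|p_s(i)|^2ds}.$$

For a vertex-transitive network with independent noises, $\chi=1$. Constants with the subscript $\chi$ depend also on an upper bound for $\chi$. For $0<g\le1$, a change of time gives

$$\int_0^te^{s(gP-\mathrm{Id})}Q\,e^{s(gP-\mathrm{Id})^\top}ds=g^{-1}\Psi(g^{-1}-1,gt).\tag{3.1}$$

In Case I, the first order covariance of [1] is $\sigma^2$ times (3.1) with $g=1-\varepsilon_0$. The next theorem says that for the exact network $\varepsilon_0$ must be replaced by $\varepsilon$.

**Theorem 1.** *In Case I, for all $t\in(0,\infty]$ and entry by entry,*

$$\sigma^2\Psi(C\varepsilon,ct)\le\operatorname{Cov}X(t)\le C_\chi\,\sigma^2\Psi(c_\chi\varepsilon,t).$$

*The lower bound holds in Case II as well.*

*Proof of the lower bound.* Suppose that $\mathbb E\log(\beta\varphi'(X_j(u)))\ge\log g$ for all $j$ and all $u\in[s,t]$. Expand both factors of (2.7) by (2.6), and fix the two walks, with $n$ and $n'$ jumps. By Jensen's inequality, the product of their $n+n'$ gains has expectation at least $g^{n+n'}$. Since $Q$ has non-negative entries,

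$$\mathbb E\big[\Phi(t,s)Q\Phi^\rho(t,s)^\top\big]\ge e^{(t-s)(gP-\mathrm{Id})}Q\,e^{(t-s)(gP-\mathrm{Id})^\top}.\tag{3.2}$$

We have $\log\varphi'(x)\ge-x^2$. So Lemma 1(c) and (2.4) allow the choice $g=e^{-C\varepsilon}\ge c$, and (3.1) concludes. ∎

The upper bound rests on the next lemma. Its proof, in Appendix B, uses Lemma 1 and the lower bound just proved. Put

$$\ell(x)=1-\beta+\min(x^2,1).$$

**Lemma 2.** *Assume Case I. Fix $\theta>0$, $0\le s<t$, $n\ge0$ and any neurons $j_1,\dots,j_n$. Let $t_1>\dots>t_n$ be ordered independent uniform points of $[s,t]$, independent of $B$. Then, averaging over these points and over $B$,*

$$\mathbb E\exp\Big(-\theta\sum_{l=1}^n\ell(X_{j_l}(t_l))\Big)\le C_{\chi,\theta}\exp\big(-c_{\chi,\theta}\,\varepsilon\min(n,t-s)\big).$$

*Proof of the upper bound.* Here constants depend on $\chi$. We have $\beta\varphi'\le e^{-\ell/2}$. Minkowski's inequality in (2.6), Jensen's inequality for the jump times, and Lemma 2 give

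$$\|\Phi_{ik}(t,t-u)\|_2\le C\sum_{n\ge0}e^{-u}\frac{u^n}{n!}(P^n)_{ik}\,e^{-c\varepsilon\min(n,u)}.$$

Apply the Cauchy–Schwarz inequality in (2.7), and use

$$e^{-c\varepsilon[\min(n,u)+\min(n',u)]}\le e^{-c\varepsilon(n+n')}+e^{-c\varepsilon u}.$$

The first term produces (3.1) with $g=e^{-c\varepsilon}$, which is at most $C\Psi(c\varepsilon,t)$. The second produces $\Psi(c\varepsilon/2,t)$. The case $t=\infty$ of both bounds follows by passing to the limit. ∎

### 3.2 Variances and discrepancies for an arbitrary stochastic matrix

Bounds up to constants on the covariances cannot detect a correlation close to 1. For this we must estimate differences of potentials. The following result does not involve $\chi$.

**Theorem 2.** *In Case I, for every stochastic matrix $P$ and every $t\in(0,\infty]$,*

$$\max_i\operatorname{Var}X_i(t)\asymp\sigma^2G(t\wedge T),\qquad\max_{i,j}\operatorname{Var}(X_i(t)-X_j(t))\asymp\sigma^2H(t\wedge T).$$

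*In particular $\Delta(t)\asymp H(t\wedge T)/G(t\wedge T)$.*

In other words, the nonlinear network behaves like the critical linear network stopped at time $T$.

*Proof.* It suffices to treat finite $t$.

**Upper bounds.** Let $(w,F)$ be either $(0,G)$ or $(\pi,H)$, and consider the scalar equation

$$dY=b(Y)\,dt+\sigma\,w\cdot dB,\qquad Y(0)=\mu.$$

Both upper bounds follow from the estimate

$$\|X_i(t)-Y(t)\|_q\le C_q\,\sigma\sqrt{F(t\wedge T)},\tag{3.3}$$

which we now prove for all $q\ge1$.

For $w=0$ we have $Y\equiv\mu$, and we put $\varepsilon_w=\varepsilon_0$. For $w=\pi$, the process $Y$ is a network of one neuron with noise $\sigma|\pi|$ and $\chi=1$. Its rate (2.3) solves $\varepsilon_w=\varepsilon_0+\sigma^2|\pi|^2/\varepsilon_w$. By (2.2), $\max(\varepsilon_0,\sigma|\pi|)\le\varepsilon_w\le\varepsilon$. In both cases $\|Y(s)\|_q\le C_q\sqrt\varepsilon$.

Introduce the Gaussian process

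$$W_i(s)=\sigma\int_0^se^{-\varepsilon(s-u)}(p_{s-u}(i)-w)\cdot dB(u).\tag{3.4}$$

It solves $dW=(P-\mathrm{Id}-\varepsilon)W\,ds+\sigma(dB-\mathbf 1\,w\cdot dB)$. By subadditivity, $\operatorname{Var}W_i(s)\le C\sigma^2F(t\wedge T)$ for $s\le t$.

Let $k_j$ be the average of $\beta\varphi'$ on the segment from $Y$ to $X_j$. Then $U=X-Y\mathbf 1-W$ satisfies $U(0)=0$ and

$$U'=-U+P\operatorname{diag}(k)U+f,\qquad f=P\operatorname{diag}(k-1)W+\varepsilon W.$$

Since $|k_j-1|\le1-\beta+X_j^2+Y^2$, Lemma 1(c) gives $\|f_j(s)\|_{2q}\le C_q\varepsilon\sigma\sqrt{F(t\wedge T)}$.

On at least one third of the segment from $Y$ to $X_j$ we have $|x|\ge|Y|/2$. Hence

$$k_j\le\beta\big(1-\tfrac13\tanh^2(Y/2)\big)\le e^{-c\ell(Y)},$$

a bound that does not depend on $j$. We insert it in (2.6) and use Hölder's inequality. If $w=\pi$ we apply Lemma 2 to $Y$. If $w=0$ we use $\ell(\mu)\ge\varepsilon_0$. In both cases, with $c$ depending on $q$,

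$$\|(\Phi^k(t,s)f(s))_i\|_q\le C_q\,\mathbf E\big[e^{-c\varepsilon_w\min(n,t-s)}\big]\max_j\|f_j(s)\|_{2q}.$$

As $n$ is Poisson and $\varepsilon_w\le C$, the expectation is at most $2e^{-c'\varepsilon_w(t-s)}$. Integrating in $s$,

$$\|U_i(t)\|_q\le C_q\,\varepsilon\min(t,1/\varepsilon_w)\,\sigma\sqrt{F(t\wedge T)}.$$

This proves (3.3) if $t\le T$ or $\varepsilon_w\ge\varepsilon/4$.

In the remaining case $\sigma^2F(T)\ge\varepsilon/4$. For $w=0$ this follows from (2.3). For $w=\pi$ it follows from

$$\varepsilon\le\varepsilon_0+2\sigma^2|\pi|^2/\varepsilon+2\sigma^2H(T)\le\tfrac38\varepsilon+2\sigma^2H(T).$$

Then (3.3) is a consequence of $\|X_i\|_q+\|Y\|_q\le C_q\sqrt\varepsilon$.

**Lower bounds.** Put $t'=t\wedge T$. Theorem 1 and subadditivity give $\max_i\operatorname{Var}X_i(t)\ge c\sigma^2G(ct')\ge c\sigma^2G(t')$.

For the differences, take an integer $m\ge1$ and put $r=t'/m$. Choose $i$ attaining the maximum in $H(r)$. The drift of (2.1) equals $(P-\mathrm{Id})X+Pb(X)$. Hence $X_i(t)-\pi\cdot X(t)=\xi_1+\xi_2+\xi_3$, where

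$$\xi_1=(p_r(i)-\pi)\cdot X(t-r),\qquad\xi_2=\sigma\int_{t-r}^t(p_{t-s}(i)-\pi)\cdot dB(s),$$

$$\xi_3=\int_{t-r}^t(p_{t-s}(i)-\pi)\cdot Pb(X(s))\,ds.$$

The variable $\xi_2$ is a centered Gaussian, independent of $\xi_1$, with variance $\sigma^2H(r)\ge\sigma^2H(t')/m$. By its symmetry, $\|\xi_1+\xi_2-x\|_1\ge\|\xi_2\|_1$ for every constant $x$.

The integrand of $\xi_3$ is a convex combination of differences $b(X_k)-b(X_l)$. By (2.5), Lemma 1(c) and (3.3) with $q=2$, we have $\|\xi_3\|_1\le Cr\varepsilon\sigma\sqrt{H(t')}$. Since $r\varepsilon\le1/m$,

$$\sqrt{\operatorname{Var}(X_i(t)-\pi\cdot X(t))}\ge\big(cm^{-1/2}-Cm^{-1}\big)\sigma\sqrt{H(t')}.$$

Fix $m$ large. By convexity, the variance on the left is at most $\max_j\operatorname{Var}(X_i(t)-X_j(t))$. ∎

## 4 Calculation of the functions $G$ and $H$

From here to the end of Section 6 the noises are independent, that is $Q=\mathrm{Id}$, and $N\ge2$.

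### 4.1 Doubly stochastic matrices

If $P$ is doubly stochastic we take $\pi$ uniform. Then $G(t)=t/N+H(t)$. Define

$$K=2NH(\infty)\in(0,\infty],\qquad d(t)=\max_i\sum_k|p_t(i,k)-1/N|.$$

Since $p_s(i,i)\ge e^{-s}$, we have $K\ge cN$. We shall also need

$$\min\{1,NH(t)/t\}\asymp\min\{1,K/t\},\qquad\int_0^\infty d(t)\,dt\le8K.\tag{4.1}$$

To prove this, note that $|p_s(i)-\pi|$ is non-increasing in $s$, so $d(t)^2\le NH(t)/t$. The identity

$$p_{t+s}(i)-\pi=\sum_k(p_t(i,k)-1/N)(p_s(k)-\pi)$$

gives $d(t+s)\le d(t)d(s)$ and $H(t+u)\le H(t)+d(t)^2H(u)$. If $NH(t)/t\le1/2$, it follows that $H(u)\le2H(t)$ for all $u$. Together with $H(t)\le H(\infty)$, this proves the first relation. The second follows from $d\le2$, $d(2K)\le1/2$ and submultiplicativity.

### 4.2 Normal vertex-transitive matrices

This class contains the block circulant matrices with circulant blocks, the circular ladders, the tori and the hypercubes of [1]. Let $\lambda_0=1,\lambda_1,\dots,\lambda_{N-1}$ be the eigenvalues of $P$, and $\gamma_k=1-\operatorname{Re}\lambda_k$. The norm $|p_s(i)-\pi|$ does not depend on $i$. Summing its square over $i$ gives

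$$H(t)=\frac1N\sum_{k\ge1}\int_0^te^{-2\gamma_ks}ds,\qquad K=\sum_{k\ge1}\frac1{\gamma_k}.\tag{4.2}$$

For symmetric $P$ this is Kemeny's constant. Summing the known spectra gives the following orders. For the torus the constants depend on the dimension.

| Graph | Values $\gamma_k$ | Order of $K$ |
|---|---|---|
| Complete graph | $N/(N-1)$ | $N$ |
| Hypercube, $N=2^n$ | $2k/n$, with multiplicity $\binom nk$ | $N$ |
| Torus of side $n$ and dimension $D$ | $\asymp\lVert k\rVert^2/n^2$, $k\in\mathbb Z^D\cap(-\frac n2,\frac n2]^D$ | $N^2$ if $D=1$; $N\log N$ if $D=2$; $N$ if $D\ge3$ |
| Circular ladder, $N=2n$ | $\frac23(1-\cos\frac{2\pi k}n)$ and $\frac23(2-\cos\frac{2\pi k}n)$ | $N^2$ |
| Ring with $M/2$ neighbors on each side | $\asymp\min\{1,(Mk/N)^2\}$, $\lvert k\rvert\le N/2$ | $N+N^2/M^2$ |

## 5 The effect of the input on correlations

For $\beta>1$, the synchronization condition $\beta\varphi'(\mu)=1$ of [1] holds at the saddle-node points. There $h=\mu-\sinh\mu\cosh\mu\ne0$. We show that the invariant law of the exact equations is not synchronized at these points, however small the noise is. This does not exclude a transient synchronization.

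**Theorem 3.** *Let the noises be independent. For every stochastic matrix $P$, all $\beta,\sigma>0$ and all $h\ne0$, the invariant law satisfies, for $i\ne j$,*

$$\operatorname{Corr}(X_i,X_j)\le1-\frac1{40(1+\beta)(1+2\beta/|h|)^4}.$$

*Proof.* By symmetry assume $h>0$.

**The potentials are rarely negative.** The solution started from $h\mathbf 1$ satisfies

$$X^{[h]}(t)=h+Z(t)+\beta\int_0^te^{-(t-s)}P\varphi(X^{[h]}(s))\,ds.$$

By Picard iteration it is a non-decreasing function of the path $h+Z$. By symmetry, the event $\mathcal A=\{X_i^{[0]}(t)\ge0\}$ has probability at least $1/2$.

Borell's inequality [19] states that enlarging such an event by the Cameron–Martin ball of radius $r$ gives probability at least $\mathbb P(\mathcal N(0,1)\le r)\ge1-e^{-r^2/2}$. A shift in this ball changes each $Z_k(s)$ by at most $\sigma r/\sqrt2$. For $r=\sqrt2h/\sigma$, the enlargement of $\mathcal A$ is therefore contained in $\{X_i^{[h]}(t)\ge0\}$. Letting $t\to\infty$, the invariant law satisfies $\mathbb P(X_i<0)\le e^{-h^2/\sigma^2}$.

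**The variances are $O(\sigma^2)$.** Let $\mu_+\le\beta+h$ be the positive zero of $b$. We have $\beta\varphi(\mu_+)/\mu_+=1-h/\mu_+$, and $\varphi$ is concave on $[0,\infty)$. Thus

$$\beta|\varphi(x)-\varphi(\mu_+)|\le(1-h/\mu_+)|x-\mu_+|+2\beta\mathbf 1_{\{x<0\}}.$$

Run the network from its invariant law and put $s_*=\max_k\|X_k-\mu_+\|_2$. The integral equation gives

$$s_*\le\sigma/\sqrt2+(1-h/\mu_+)s_*+2\beta e^{-h^2/(2\sigma^2)}.$$

Using $e^{-x^2/2}\le1/x$, we get $s_*\le\sigma(1+2\beta/h)^2$.

**Each neuron keeps a private fluctuation.** Let $s_i\le s_j$ be the standard deviations of $X_i$ and $X_j$, and let $\xi=X_i(t)/s_i-X_j(t)/s_j$. For $t-s\le u_0=1/(5(1+\beta))$, the entries of $\Phi(t,s)-\mathrm{Id}$ have modulus at most $e^{1/5}-1<1/4$. Gaussian integration by parts gives

$$\operatorname{Cov}\big(\xi,B_i(t)-B_i(t-u_0)\big)=\sigma\int_{t-u_0}^t\mathbb E\Big[\frac{\Phi_{ii}(t,s)}{s_i}-\frac{\Phi_{ji}(t,s)}{s_j}\Big]ds\ge\frac{\sigma u_0}{2s_i}.$$

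By the Cauchy–Schwarz inequality, $2(1-\operatorname{Corr}(X_i,X_j))=\operatorname{Var}\xi\ge\sigma^2u_0/(4s_*^2)$. ∎

## 6 Where the mean-field description fails

### 6.1 Decorrelation depends on the noise as well as on the number of connections

Let $J(t)=\max_{i\ne j}\int_0^tp_s(i)\cdot p_s(j)\,ds$. This is the largest expected time that two independent walks, started from distinct neurons, spend together up to time $t$.

**Corollary 1.** *In Case I with independent noises, the invariant law satisfies*

$$\max_{i\ne j}\operatorname{Corr}(X_i,X_j)\asymp J(T)/G(T),$$

*with constants depending on $L$ and $\chi$.*

*Proof.* Given $i\ne j$, choose $u\in[t/2,t]$ with $p_u(i)\cdot p_u(j)\le2J(t)/t$. Split the integral over $[0,3t/2]$ at time $u$, and distinguish whether the two walks are together at that time. This gives

$$J(3t/2)\le J(t)+J(t)+\frac{2J(t)}t\,t=4J(t).$$

So $J$ grows at most polynomially under dilations of time. Hence, for each fixed $a>0$, the largest off-diagonal entry of $\Psi(a\varepsilon,\infty)$ has order $J(T)$. Its diagonal entries have order $G(T)$. Now apply Theorem 1. ∎

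Suppose that every neuron has $M$ incoming connections of weight $1/M$ and no self-connection. Then $se^{-s}P_{ik}\le p_s(i,k)\le1/M$ for $k\ne i$, so $c/M\le J(T)\le2T/M$. Also $\chi\le CT\le C/\sigma^2$. At fixed $\sigma$, the largest stationary correlation in Case I therefore has exact order $1/M$ on every such graph. This extends the in-degree criterion of [1] to the exact equations.

The criterion is not uniform in the noise. At the pitchfork, on the complete graph, $J(T)\asymp T/N$ and $G(T)\asymp1+T/N$. So $\varepsilon\asymp\sigma^2+\sigma/\sqrt N$, and

$$\operatorname{Corr}(X_i,X_j)\asymp\frac1{1+\sigma^2N}\qquad(i\ne j).$$

Theorem 1 also gives the spatial decay of correlations. On the cycle, (4.2) yields $G(T)\asymp\sqrt T+T/N$. At the pitchfork with $N\ge\sigma^{-2/3}$, this gives $\varepsilon\asymp\sigma^{4/3}$. For two neurons at distance $n$,

$$\Psi_{ij}(\alpha,\infty)=\frac{\cosh(\omega(N/2-n))}{2\sinh\omega\,\sinh(\omega N/2)},\qquad\cosh\omega=1+\alpha.$$

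Their stationary correlation thus lies between $ce^{-C\sigma^{2/3}n}$ and $Ce^{-c\sigma^{2/3}n}$. The linear theory gives the limit 1 at every distance.

### 6.2 The threshold of stochastic synchronization

#### 6.2.1 The general criterion

**Theorem 4.** *In Case I, with independent noises and $P$ doubly stochastic, for all $t\in(0,\infty]$,*

$$\Delta(t)\asymp\min\Big\{1,\;K\Big(\frac1t+\varepsilon_0+\frac\sigma{\sqrt N}\Big)\Big\}.$$

*In particular, along any sequence of such networks at the pitchfork, $\Delta(\infty)\to0$ if and only if $\sigma K/\sqrt N\to0$.*

*Proof.* Theorem 2, the identity $G(t)=t/N+H(t)$ and (4.1) give $\Delta(t)\asymp\min\{1,K(1/t+\varepsilon)\}$. Put $\varepsilon'=\varepsilon_0+\sigma/\sqrt N$. Equation (2.3) reads

$$\varepsilon=\varepsilon_0+\frac{\sigma^2}{N\varepsilon}+\sigma^2H(T).\tag{6.1}$$

Thus $\varepsilon\ge\max(\varepsilon_0,\sigma/\sqrt N)\ge\varepsilon'/2$, and

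$$\varepsilon\le\varepsilon'+\frac{\sigma^2K}{2N}\le\varepsilon'(1+K\varepsilon').$$

Hence $\min(1,K\varepsilon)\asymp\min(1,K\varepsilon')$. ∎

By Section 4.2, stationary synchronization at the pitchfork is equivalent to:

* $\sigma\sqrt N\to0$ on complete graphs, hypercubes and tori of fixed dimension at least 3;
* $\sigma\sqrt N\log N\to0$ on square two-dimensional tori;
* $\sigma N^{3/2}\to0$ on cycles and circular ladders;
* $\sigma\sqrt N(1+N/M^2)\to0$ on rings with $M$ neighbors.

#### 6.2.2 The synchronized state at the pitchfork

Let $r_{ij}=\int_0^\infty|p_s(i)-p_s(j)|^2ds$, so that $\max_{i,j}r_{ij}\asymp K/N$. For symmetric $P$, the quantity $2r_{ij}$ is the effective resistance between $i$ and $j$ with conductances $P_{kl}$.

**Theorem 5.** *Consider a sequence of vertex-transitive networks with independent noises, $\beta=1$, $h=0$ and $\delta=\sigma K/\sqrt N\to0$. Under the invariant law, $(N/\sigma^2)^{1/4}X_i$ converges, in law and with all its moments, to the density proportional to $e^{-x^4/6}$. Uniformly in $i,j$,*

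$$1-\operatorname{Corr}(X_i,X_j)=\frac{\Gamma(1/4)}{2\sqrt6\,\Gamma(3/4)}\,\sigma\sqrt N\,r_{ij}+o(\delta).$$

*Proof.* Put $\eta=\sigma/\sqrt N$. Since $K\ge cN$, both $\sigma$ and $\eta$ tend to 0. The proof of Theorem 4 gives $\varepsilon\asymp\eta$. By (3.3) with $w=\pi$,

$$\|X_i(t)-Y(t)\|_q\le C_q\sqrt{\delta\eta}\qquad\text{for all }t.\tag{6.2}$$

The invariant density of $Y$ is proportional to $\exp[-2\eta^{-2}(y^2/2-\log\cosh y)]$. The function $y^2/2-\log\cosh y$ is equivalent to $y^4/12$ at 0 and is at least $c\min(y^4,y^2)$. By dominated convergence, $Y/\sqrt\eta$ has the stated limit, and (6.2) transfers it to $X_i$. In particular

$$\operatorname{Var}X_i=(1+o(1))\,\eta\,\sqrt6\,\Gamma(3/4)/\Gamma(1/4).$$

Next write

$$X_i(t)-X_j(t)=\int_0^t(p_{t-s}(i)-p_{t-s}(j))\cdot\big[\sigma\,dB(s)+Pb(X(s))\,ds\big].$$

The variance of the Gaussian term tends to $\sigma^2r_{ij}\le C\delta\eta$. By (4.1), (2.5), Lemma 1(c) and (6.2), the other term has $L^2$ norm at most

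$$8K\sup_{k,l,s}\|b(X_k(s))-b(X_l(s))\|_2\le CK\eta\sqrt{\delta\eta}=C\delta\sqrt{\delta\eta}.$$

Hence $\operatorname{Var}(X_i-X_j)=\sigma^2r_{ij}+O(\delta^2\eta)$. Dividing by $2\operatorname{Var}X_i$ concludes. ∎

#### 6.2.3 Beyond the pitchfork

Let $P$ be normal and vertex-transitive, and put

$$\gamma=\min_{k\ge1}\gamma_k,\qquad\kappa=1-\tfrac14\max_{k\ge1}|1+\beta\lambda_k|^2.$$

For symmetric $P$ and $1<\beta<3$, the condition $\kappa>0$ is exactly the hypothesis of [1] that all the modes but one are stable. We assume it with a margin, namely $\kappa\ge\gamma/L>0$. This holds whenever $0<\beta-1\le\gamma/4$, because $|1+\beta\lambda_k|^2\le(1+\beta)^2-2\beta\gamma$.

**Theorem 6.** *In Case II, with independent noises, $P$ normal and vertex-transitive, and $\kappa\ge\gamma/L>0$,*

$$\Delta(\infty)\asymp\min\Big\{1,\;\frac{\sigma^2K}{N(\beta-1)+\sigma\sqrt N}\Big\}.$$

*Proof.* Here $\varepsilon_0=\beta-1$. The condition $\kappa>0$ implies $\beta(1-\gamma)<1$, so $\varepsilon_0\le L\gamma$.

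**The stationary variance has order $\varepsilon$.** It is at most $C\varepsilon$ by Lemma 1(c), and at least $cv$ by Theorem 1. The potentials are centered by symmetry. Suppose that the stationary variance were smaller than $\log\beta$. Then (3.2) would hold with $g=1$ for all $s$ beyond some $s_0$. By (2.7) we would get $\operatorname{Var}X_i(t)\ge\sigma^2(t-s_0)/N$, contradicting Lemma 1(c). So the variance is also at least $\log\beta\ge c\varepsilon_0$.

**The differences.** We claim that, for all $t$,

$$\|X_i(t)-X_j(t)\|_2\le C\sigma\sqrt{H(T)}.\tag{6.3}$$

If $\sigma^2H(T)\ge\varepsilon/20$, this follows from Lemma 1(c). Assume the contrary. Then $\varepsilon\le2L\gamma$. Indeed, if $\gamma<\varepsilon$, formula (4.2) gives $T/N\le8H(T)$. By (6.1), $\varepsilon\le\varepsilon_0+9\varepsilon/20$, and so $\varepsilon\le2\varepsilon_0\le2L\gamma$.

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum, and let $\bar X=\pi\cdot X$. Take $W$ from (3.4) with $w=\pi$. The vector $U=X-\bar X\mathbf 1-W$ has zero sum and satisfies $U(0)=0$ and

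$$U'=-U+\beta Pz+f,\qquad z=\Pi\big[\varphi(X)-\varphi(\bar X\mathbf 1+W)\big],\qquad f=P\Pi\,b(\bar X\mathbf 1+W)+\varepsilon W.$$

Since $0\le\varphi'\le1$, we have $U\cdot z\ge|z|^2$. By normality, $\mathrm{Id}+\beta P$ has norm $2\sqrt{1-\kappa}$ on the vectors with zero sum. Therefore

$$-|U|^2+\beta\,U\cdot Pz\le-|U|^2+U\cdot(\mathrm{Id}+\beta P)z-|z|^2\le-\kappa|U|^2.$$

It follows that $|U(t)|\le\int_0^te^{-\kappa(t-s)}|f(s)|\,ds$.

We may subtract $b(\bar X)\mathbf 1$ under the projection in $f$. Then (2.5), Lemma 1(c) and $\sigma^2H(T)\le\varepsilon$ give $\mathbb E|f|^2\le CN\varepsilon^2\sigma^2H(T)$. By transitivity all the $U_i$ have the same law, so

$$\|U_i(t)\|_2\le C(\varepsilon/\kappa)\sigma\sqrt{H(T)}.$$

As $\varepsilon/\kappa\le2L^2$, this proves (6.3).

The lower bound on differences in Theorem 2 used only (2.5), Lemma 1(c) and an estimate of the form (6.3). So it applies for $t\ge T$, and we obtain $\Delta(\infty)\asymp\sigma^2H(T)/\varepsilon$.

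**Evaluation.** Put $\varepsilon'=\varepsilon_0+\sigma/\sqrt N\le2\varepsilon$. The last ratio is at most $\min\{1,\sigma^2K/(N\varepsilon')\}$. If it is at least $1/20$, the converse bound is immediate. Otherwise (6.1) gives $\varepsilon\le2\varepsilon'$. Moreover $T\ge1/(2L\gamma)$, so $H(T)\ge cK/N$ by (4.2). ∎

For example, on the complete graph with a fixed $\beta\in(1,5/4]$ and $h=0$, the quantity $1-\operatorname{Corr}(X_i,X_j)$ has order $\sigma^2$ for $i\ne j$, with constants independent of $N$. Beyond the pitchfork, the strong stationary correlation at small noise therefore survives the thermodynamic limit. At the pitchfork it does not, by Section 6.1.

## 7 Conclusion

For excitatory networks up to and including the pitchfork, the nonlinearity stops the linear growth of fluctuations at the time $T$ defined by (2.3). This describes the largest variance and the largest discrepancy for every stochastic connectivity matrix. It describes every covariance when the heterogeneity $\chi$ is bounded.

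With independent noises, the stochastic synchronization found in [1] is a true property of the exact equations, but it has a threshold that the first order expansion cannot see. For doubly stochastic connectivity at the pitchfork, this threshold is $\sigma K\asymp\sqrt N$. A fixed unbalanced input removes the phenomenon from the invariant law.

We have not treated inhibitory or random weights, for which the positivity in (2.6) is lost. Balanced networks with several unstable modes also remain open, as does the removal of $\chi$ from Theorem 1.

## Appendix A. Proof of the estimates on restarted solutions

We prove Lemma 1.

**(a)** Let $y(t)=\max_j|X_j(t)-X_j^u(t)|$. The integral equations show that $y$ is Lipschitz and that $y\le2\beta$. Since $\cosh x\cosh x'\ge\cosh^2\frac{x-x'}2$,

$$|\varphi(x)-\varphi(x')|=\frac{\sinh|x-x'|}{\cosh x\cosh x'}\le2\varphi(|x-x'|/2).$$

The noise cancels in $X-X^u$. So, with $a=(\beta-1)_+$, we have almost everywhere

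$$y'\le-y+2\beta\varphi(y/2)\le ay-cy^3.$$

If $y$ vanishes, it stays zero. As long as $y>0$, we have $(y^{-2})'\ge2c-2ay^{-2}$. Hence $y(t)^{-2}\ge c\min(t-u,1/a)$, which is (a).

**(b)** Let $W(t)=p_{t-u}Z(u)+\sigma\int_u^tp_{t-s}\,dB(s)$. For $t-u\le RT$, subadditivity and (2.4) give

$$\operatorname{Var}W_j(t)\le\sigma^2/2+\lceil R\rceil v\le CRv.$$

The difference $U=X^u-\mu-W$ vanishes at time $u$ and solves

$$U'=-U+P\operatorname{diag}(k)U+Pb(\mu+W),$$

where $k_j\in[0,\beta]$ is the average of $\beta\varphi'$ between $\mu+W_j$ and $X_j^u$. Thus $\Phi^k(t,s)\le e^{(\beta-1)(t-s)}p_{t-s}\le e^Rp_{t-s}$ entrywise. Since $b(\mu)=0$, formulas (2.4) and (2.5) give $\|b(\mu+W_j)\|_q\le C_{R,q}\varepsilon\sqrt v$. Integration over a time at most $R/\varepsilon$ proves (b).

**(c)** For $t\le T$ use (b) with $u=0$. For $t>T$ use (a) and (b) with $u=t-T$. In both cases $\mu^2+v+(\beta-1)_+\le C\varepsilon$ concludes. ∎

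## Appendix B. Proof of the damping along random walks

We prove Lemma 2. Constants may depend on $\chi$ and $\theta$.

### B.1 The mean loss at one neuron

We show that there are $R_1\ge1$ and $c_1>0$ such that, for all $j$ and $t\ge R_1T$,

$$\mathbb E\,\ell(X_j(t))\ge c_1\varepsilon,\qquad\|\ell(X_j(t))\|_2\le C\varepsilon.\tag{B.1}$$

The second bound follows from Lemma 1(c). For the first, put $x=\|X_j(t)\|_2$. For $t\ge CT$, the lower bound of Theorem 1 gives $x^2\ge cv$. This is the only place where $\chi$ enters.

For $t\ge RT$, Lemma 1(a) and (b) with $u=t-RT$ give

$$|\mu|\le x+C\sqrt{\varepsilon/R}+C_R\sqrt v.$$

Therefore

$$\varepsilon\le1-\beta+\mu^2+v\le1-\beta+C\varepsilon/R+C_Rx^2.$$

Fixing $R$ large, we get $1-\beta+x^2\ge c\varepsilon$. Finally, the Cauchy–Schwarz inequality and Lemma 1(c) give

$$x^4\le\mathbb E\min(X_j^2,1)\cdot\mathbb E(X_j^2+X_j^4)\le C\varepsilon\,\mathbb E\min(X_j^2,1).$$

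These two inequalities prove (B.1).

### B.2 The loss in one block of time

Choose $R\ge R_1$ so large that $RT\ge1$, and that the bound $y=C\sqrt{\varepsilon/R}$ given by Lemma 1(a) after a time $RT$ satisfies $16y^2\le c_1\varepsilon$.

Let $\bar m=\lfloor(t-s)/(3RT)\rfloor$. If $\bar m=0$, then $\varepsilon(t-s)<3R$ and the lemma is trivial. Otherwise put, for $0\le m<\bar m$,

$$u_m=s+3mRT,\qquad I_m=[u_m+RT,\,u_m+2RT].$$

For $r\in I_m$ define

$$\zeta_j(r)=\ell\big((|X_j^{u_m}(r)|-y)_+\big).$$

This variable depends only on the restriction of $Z$ to $[u_m,u_m+2RT]$. The argument of $\ell$ lies between $(|X_j(r)|-2y)_+$ and $|X_j(r)|$. Hence

$$\tfrac12\ell(X_j(r))-4y^2\le\zeta_j(r)\le\ell(X_j(r)).$$

By (B.1), $\mathbb E\zeta_j(r)\ge c_1\varepsilon/4$ and $\|\zeta_j(r)\|_2\le C\varepsilon$.

Now condition on the points $t_l$. Let $n_m$ be the number of them in $I_m$, and let $S_m=\sum_{t_l\in I_m}\zeta_{j_l}(t_l)$. Then $\mathbb ES_m\ge c\varepsilon n_m$ and $\|S_m\|_2\le C\varepsilon n_m$. By the Paley–Zygmund inequality, $\mathbb P(S_m\ge c\varepsilon n_m)\ge c$. So $f_m=e^{-\theta S_m}$ satisfies

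$$\|f_m\|_4\le\exp(-c\min(\varepsilon n_m,1)).\tag{B.2}$$

### B.3 Decoupling of the blocks

We use Nelson's hypercontractivity theorem [20] in the following form. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$ and $\rho^2\le1/3$, then $\|\mathbb E[g(\xi')\mid\xi]\|_4\le\|g(\xi')\|_2$.

After normalization, $Z(u_m+2RT)$ and $Z(u_{m+1})$ form such a pair, with $0\le\rho\le e^{-RT}\le e^{-1}$. Put

$$g_m=\mathbb E\Big[\prod_{m'\ge m}f_{m'}\Bigm|Z(u_m)\Big],\qquad g_{\bar m}=1.$$

The Markov property of $Z$, Hölder's inequality and Nelson's theorem give

$$\|g_m\|_2\le\|f_m\|_4\,\big\|\mathbb E[g_{m+1}\mid Z(u_m+2RT)]\big\|_4\le\|f_m\|_4\|g_{m+1}\|_2.$$

By (B.2), the expectation in Lemma 2, given the points $t_l$, is at most $\prod_m\exp(-c\min(\varepsilon n_m,1))$.

### B.4 Average over the jump times

The counts $n_m$ are coordinates of a multinomial vector, so they are negatively associated [21]. In particular, for non-negative non-increasing functions of distinct coordinates, the expectation of the product is at most the product of the expectations.

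Each $n_m$ is binomial with parameters $n$ and $RT/(t-s)\ge1/(6\bar m)$. The variable $\nu=\varepsilon n_m$ satisfies $\mathbb E\nu^2\le(\mathbb E\nu)^2+C\,\mathbb E\nu$. For $n\ge1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\min(\nu,1)\ge\mathbb E\frac\nu{1+\nu}\ge\frac{(\mathbb E\nu)^2}{\mathbb E\nu+\mathbb E\nu^2}\ge c\min\Big(\frac{\varepsilon n}{6\bar m},1\Big).$$

Also $\mathbb Ee^{-c\min(\nu,1)}\le\exp(-c'\,\mathbb E\min(\nu,1))$. The expectation in Lemma 2 is therefore at most $\exp(-c\min(\varepsilon n,\bar m))$. Since $\bar m\ge\varepsilon(t-s)/(6R)$, the lemma follows. ∎
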